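\documentclass[11pt,a4paper,leqno]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=2.6cm]{geometry}
\newcommand{\bbr}{\mathbb{R}}
\newcommand{\vth}{\vartheta}
\newcommand{\si}{\sigma}
\newcommand{\la}{\lambda}
\newcommand{\vep}{\varepsilon}
\newcommand{\wh}{\widehat}
\newcommand{\Id}{{\rm Id}}
\newcommand{\tr}{{\rm tr}}
\newcommand{\bS}{{\bf S}}
\newcommand{\bJ}{{\bf J}}
\newcommand{\halmos}{\quad\hfill\mbox{$\Box$}}

\begin{document}

{\huge\bf A criterion for LAMN in parametric\\[4pt] models for recurrent diffusions}\\

{\bf Claude. Autonomous unpublished manuscript}

\vskip0.8cm
{\small
{\bf Abstract: } A one-dimensional diffusion with drift linear in $\vth\in\bbr^d$ is observed continuously in time. We work at a parameter point where it is recurrent, and assume neither regular variation nor integrability under the invariant measure. Under a doubling condition on the Fisher information we determine all limit laws of score and information. This condition is necessary for the existence of a local scale whenever mean exit times are doubling. We then give explicit necessary and sufficient conditions for local asymptotic normality (LAN), and for local asymptotic mixed normality (LAMN) uniformly in the starting point. The key is a rigidity property: a parameter which acts on the rescaled path is compatible with mixed normality only if the whole limit information is deterministic. In the model of H\"opfner and Zeller this settles when LAMN holds. At its boundary to transience the limit experiment is a planar Ornstein--Uhlenbeck experiment, and recurrence can be tested with no loss of power from an unknown nuisance drift.

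{\bf AMS Mathematics Subject Classifications: } 62 F 12, 62 M 05, 62 B 15, 60 J 60
}

\vskip0.8cm

H\"opfner and Kutoyants \cite{HK 03} for one parameter, and H\"opfner and Zeller \cite{HZ 17} for several, proved LAMN in the null recurrent model
\begin{equation}\label{HZ}
d\xi_t=\Big(\vth_1f_1+\sum_{j=1}^{d-1}\vth_{2,j}f_{2,j}\Big)(\xi_t)\,dt+dW_t\quad,\quad f_1(x)=\frac{x}{1+x^2}\quad,\quad |\vth_1|<\frac12
\end{equation}
(we take the diffusion coefficient equal to $1$). Two properties make the limit theorems of \cite{HL 03} applicable there: the functions in the drift are square integrable under the invariant measure, and life cycles have regularly varying tails. One would like to know what really causes mixed normality, and what replaces it when it fails. We study these questions in the general model
\begin{equation}\label{model}
d\xi_t=(b+\vth^\top f)(\xi_t)\,dt+\si(\xi_t)\,dW_t\quad,\quad \xi_0=x_0\quad,\quad\vth\in\bbr^d ,
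\end{equation}
at a point $\vth$ where $\xi$ is recurrent.

{\bf Example 1: } Let $d=1$, $b=0$, $\si=1$, $\vth=0$, so that $\xi$ is Brownian motion. For $f(x)={\rm sgn}(x)$ we have LAN. For $f(x)=x$ we have the unit root problem, which is not LAMN. For $f(x)=x\sin x$ the rescaled information has the same limit law as for $f(x)=x$, and yet LAMN holds. For $f(x)=x(1+\sin x)$ the limit score is the sum of a unit root part and a conditionally Gaussian part.

Our main results are theorem 1 in section \ref{limits}, which lists all limit laws, and theorem 2 in section \ref{criterion}. The latter involves two explicit functions of a distance $r$. The first, $H(r)$, measures how strongly a local change of the parameter deforms the scale function. The second, $D(r)$, measures how far information is from being proportional to time. If the Fisher information is doubling, then
$$
\mbox{LAN}\iff D(r)\to0\qquad,\qquad \mbox{LAMN uniformly in the starting point}\iff H(r)D(r)\to0 .
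$$
The doubling condition is itself necessary for all ergodic diffusions and for a large class of null recurrent ones (proposition 1). Our proof that $H(r)D(r)\to0$ is necessary uses the uniformity in the starting point, and we do not know whether a single starting point is enough in general. In model \eqref{HZ} it is (theorem 3). Theorem 4 treats the boundary $\vth_1=\frac12$.

Earlier work gives sufficient conditions, or limit laws in particular classes. Limit theorems under regular variation are in Kasahara and Kotani \cite{KK 79} and in \cite{HL 03}. Kim and Park \cite{KP 17} and Jeong and Park \cite{JP} include non-integrable functions with regularly varying behaviour, the latter with a view to maximum likelihood. Kulinich, Kushnirenko and Mishura \cite{KKM 16} allow oscillating coefficients; for scale densities bounded above and below, they give necessary and sufficient conditions for convergence to an integral with respect to the limit diffusion. Loukianova and Loukianov \cite{LL 08} obtain deterministic rates for integrable functionals without regular variation. Lejay and Pigato \cite{LP 19} study threshold diffusions. The convergence part of theorem 1 uses known tools, namely the time change method of Stone \cite{St 63} and a stable limit theorem for martingales. The main new step is the rigidity result, lemma 3. For background on LAMN see \cite{LY 90} and \cite{Ho 14}.

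\section{The setting}

We first introduce the notation and the local asymptotic properties to be characterized. Proofs follow in the second subsection.

\subsection{Assumptions, natural scale, local scale}

The point $\vth$ is fixed, and the following holds throughout.

{\bf Assumption 1: } i) The functions $b$, $\si>0$ and $f:\bbr\to\bbr^d$ are measurable, and $b$, $f$, $\si$, $1/\si$ are locally bounded. No nontrivial linear combination of the components of $f$ vanishes almost everywhere.\\
ii) The diffusion is recurrent under $\vth$, i.e.\ its scale function
$$
p(x):=\int_{x_0}^x\exp\Big(-\int_{x_0}^y\frac{2(b+\vth^\top f)}{\si^2}(z)\,dz\Big)dy
$$
maps $\bbr$ onto $\bbr$.

For every parameter value, \eqref{model} has a weak solution which is unique in law up to explosion (\cite{KS 91}, section 5.5). Write $Q^\vth_x$ for its law when started at $x$, and $Q^\vth=Q^\vth_{x_0}$. For observation on $[0,t]$, the log-likelihood ratio of (the absolutely continuous part of) $Q_x^{\vth+h}$ with respect to $Q_x^\vth$ is
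\begin{equation}\label{LR}
h^\top S_t-\frac12h^\top J_th\quad,\quad S_t:=\int_0^t\frac f\si(\xi_s)\,dW_s\quad,\quad J_t:=\int_0^t\frac{ff^\top}{\si^2}(\xi_s)\,ds .
\end{equation}
When $J_t$ is invertible, the maximum likelihood (ML) estimator satisfies $\wh\vth_t-\vth=J_t^{-1}S_t$. Inequalities between symmetric matrices refer to the usual half-ordering, and ${\tt D}^+$ is the set of strictly positive definite ones.

In natural scale the model is described by
$$
\mu(dy):=\frac{dy}{(\si p')^2(p^{-1}(y))}\quad,\quad \varphi:=\frac{f}{\si^2p'}\circ p^{-1}\quad,\quad F(y):=\int_0^y\varphi(z)\,dz=\int_{x_0}^{p^{-1}(y)}\frac f{\si^2}(x)\,dx .
$$
Here $\mu$ is the image under $p$ of the invariant measure $dx/(\si^2p')(x)$. Let $G_r(y,z)=(r+y\wedge z)(r-y\vee z)/r$ on $[-r,r]^2$, and $G_r=0$ elsewhere, be the Green function of $(-r,r)$. Put
$$
T(r,y):=\int G_r(y,z)\,\mu(dz)\quad,\quad I(r,y):=\int G_r(y,z)\,\varphi\varphi^\top(z)\,dz .
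$$
These are the expected time and the Fisher information accumulated until $p(\xi)$, started at $y$, leaves $(-r,r)$. We write $T(r)=T(r,0)$ and $I(r)=I(r,0)$, and note that
\begin{equation}\label{green}
G_r(y,z)\le 2\,G_r(0,z)=2\,(r-|z|)^+ .
\end{equation}
The function $T$ is convex and increases from $0$ to $\infty$. For some $c>0$ we have $I(r)\ge c\,r\,\Id$ for all large $r$. Define $r_t$ by $T(r_t)=t$. It is the typical distance which $p(\xi)$ covers up to time $t$.

A nondecreasing scalar or matrix valued function $K$ is called {\em doubling} if $K(2r)\le C\,K(r)$ for some $C$ and all large $r$. With $N(r):=\int_{-r}^r\varphi\varphi^\top dz$ we have
\begin{equation}\label{IN}
\tfrac r2\,N(\tfrac r2)\le I(r)\le r\,N(r) .
\end{equation}
So $I$ is doubling if and only if $N$ is. In the same way $T$ is doubling if and only if $r\mapsto\mu([-r,r])$ is. This holds for every ergodic diffusion, and whenever $\mu([-r,r])$ varies regularly.

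{\bf Definition 1: } Invertible matrices $\delta_t$ form a {\em local scale} if $\delta_t^\top J_t\delta_t$ is tight under $Q^\vth$ as $t\to\infty$, with all limit laws concentrated on ${\tt D}^+$. A pair $(\bS,\bJ)$ is {\em mixed normal} if $\bS$ has conditional law ${\cal N}(0,\bJ)$ given $\bJ$. Given a local scale, consider the limit laws along sequences $t_k\to\infty$ of
\begin{equation}\label{pair}
\big(\delta_{t_k}^\top S_{t_k}\,,\;\delta_{t_k}^\top J_{t_k}\delta_{t_k}\big) .
\end{equation}
a) {\em LAMN} holds if all limit laws under $Q^\vth$ are mixed normal.\\
b) {\em LAN} holds if in addition $\bJ$ is deterministic in each of them.\\
c) {\em Uniform LAMN} holds if all limit laws under $Q^\vth_{x_k}$ are mixed normal, for all starting points with $p(x_k)=O(r_{t_k})$. Here $\bJ$ may be singular.

For two local scales, $\delta_t^{-1}\delta_t'$ and its inverse remain bounded. Hence a)--c) do not depend on the choice of the scale. Without regular variation one cannot expect a single limit law, so we allow several. Along any sequence on which \eqref{pair} converges, a) is LAMN in the usual sense. In model \eqref{HZ} the starting points in c) are those with $x_k=O(\sqrt{t_k})$.

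Below, $B$ is a Brownian motion, started at $y$ under $P_y$, and $L^z_u$ is its jointly continuous occupation density.

{\bf Lemma 1: } For $r,t>0$ and a $d\times d$ matrix $\delta$ put
$$
m_{r,t}(E):=\frac rt\,\mu(rE)\quad,\quad\phi_{r,\delta}(z):=r\,\delta^\top\varphi(rz)\quad,\quad \tau_s:=\inf\Big\{u:\int L_u^z\,m_{r,t}(dz)>s\Big\} .
$$
Under $Q^\vth_x$ there is a Brownian motion $B$ started at $p(x)/r$ such that, for all $s\ge0$, we have $p(\xi_{st})=rB_{\tau_s}$ and
\begin{equation}\label{rep}
\big(\delta^\top S_{st}\,,\,\delta^\top J_{st}\delta\big)=\Big(\int_0^{\tau_s}\phi_{r,\delta}(B)\,dB\,,\;\int L^z_{\tau_s}\,\phi_{r,\delta}\phi_{r,\delta}^\top(z)\,dz\Big) .
\end{equation}
Moreover, for $R>0$ and $|y|\le R$,
\begin{equation}\label{scaling}
\begin{gathered}
\int G_R(y,z)\,m_{r,t}(dz)=\frac{T(Rr,yr)}t\quad,\quad \int_0^y\phi_{r,\delta}(z)\,dz=\delta^\top F(yr)\;,\\
\int G_R(y,z)\,\phi_{r,\delta}\phi_{r,\delta}^\top(z)\,dz=\delta^\top I(Rr,yr)\,\delta .
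\end{gathered}
\end{equation}

{\bf Proposition 1: } If $T$ is doubling and a local scale exists, then $I$ is doubling.

Some condition on $T$ is needed here, since $f=\si$ gives $J_t=t$ and $I=T$ for every diffusion. Theorem 1 will show that doubling of $I$ always yields a local scale.

\subsection{The proofs}

{\bf Proof of lemma 1: } The process $p(\xi)$ is a local martingale with $dp(\xi)=(\si p')(\xi)\,dW$, and $S=\int\varphi(p(\xi))\,dp(\xi)$. Let $B$ be the Dambis--Dubins--Schwarz Brownian motion of $p(\xi)/r$. By the occupation formula, $\tau_s$ is the bracket of $p(\xi)/r$ at time $st$. This gives \eqref{rep}, and \eqref{scaling} is a change of variables.\halmos

We shall use two consequences of the Ray--Knight theorems (\cite{RY 99}, section XI.2). First, $L_u^z>0$ for $z$ in the interior of the range of $B$ on $[0,u]$. Second:

(R)\quad For all $y,y'$ and $\vep>0$, with positive $P_y$-probability $B$ reaches $y'$ before leaving the $\vep$-neighbourhood of the segment from $y$ to $y'$, and all its local times are still below $\vep$ at that moment.

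Indeed, these local times form a squared Bessel process of dimension $2$ from $0$ along the segment, continued by one of dimension $0$.

{\bf Proof of proposition 1: } Suppose $r_k\to\infty$ and $v_k^\top I(2r_k)v_k/v_k^\top I(r_k)v_k\to\infty$ for some vectors $v_k$. Put $t_k=T(r_k)/2$, $X_k=v_k^\top J_{t_k}v_k$ and $a_k=|\delta_{t_k}^{-1}v_k|^2$. By definition of a local scale, $X_k/a_k$ is tight in $(0,\infty)$.

1) Let $\eta$ be the exit time of $p(\xi)$ from $(-r_k,r_k)$. The Markov property and \eqref{green} give $E\eta^2\le4T(r_k)^2$. So $\eta>t_k$ with probability at least $1/16$, by the Paley--Zygmund inequality. Since $EJ_\eta=I(r_k)$, we get $X_k\le32\,v_k^\top I(r_k)v_k$ with probability at least $1/32$. Hence $a_k=O(v_k^\top I(r_k)v_k)$.

2) Apply lemma 1 with $r_k,t_k$. We have $m_{r_k,t_k}([-3,3])\le T(4r_k)/t_k\le C$. By (R), there are $c>0$ and an event of positive probability, both independent of $k$, on which the following happens. The motion $B$ visits $-\frac52$ and then $\frac52$ without leaving $[-3,3]$, and at that moment its local times are less than $1/C$ everywhere and at least $c$ on $[-2,2]$. This moment precedes $\tau_1$. So on this event
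$$
X_k\ge c\,r_k\,v_k^\top N(2r_k)v_k\ge\tfrac c2\,v_k^\top I(2r_k)v_k .
$$
Hence $v_k^\top I(2r_k)v_k=O(a_k)$, which contradicts 1).\halmos

\section{Convergence}

We describe the possible limits of the rescaled coefficients in lemma 1, and the limit laws which belong to them.

\subsection{All limit laws of score and information}\label{limits}

A {\em profile} $(U,m,\nu,\phi)$ consists of an open set $U\subset\bbr$, a Radon measure $m$ on $U$ (nonzero if $U=\bbr$), a function $\phi\in L^2_{loc}(\bbr,\bbr^d)$, and a symmetric matrix valued Radon measure $\nu$ on $\bbr$ such that
$$
\kappa(dz):=\nu(dz)-\phi\phi^\top(z)\,dz\;\ge\;0 .
$$
Let $\zeta:=\inf\{u\ge0:B_u\notin U\}$, let $A_u:=\int L_u^z\,m(dz)$ for $u<\zeta$, and put $\tau_s:=\zeta\wedge\inf\{u<\zeta:A_u>s\}$. This time is almost surely finite. With a standard normal vector $Z$ independent of $B$, define
\begin{equation}\label{limit}
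\bS_s:=\int_0^{\tau_s}\phi(B)\,dB+\Big(\int L_{\tau_s}^z\,\kappa(dz)\Big)^{1/2}Z\quad,\quad\bJ_s:=\int L_{\tau_s}^z\,\nu(dz) .
\end{equation}
A profile is {\em admissible} if

(P1)\quad $(-1,1)\subset U$ and $\int(1-|z|)^+m(dz)\le1$, with equality if $[-1,1]\subset U$;\\
(P2)\quad $\int(1-|z|)^+\nu(dz)=\Id$, and $\nu([-2r,2r])\le C\,\nu([-r,r])$ for some $C$ and all $r>0$.

{\bf Theorem 1: } a) Let $I$ be doubling. Then $\delta_t:=I(r_t)^{-1/2}$ is a local scale. Every sequence tending to infinity has a subsequence $(t_k)$ for which there is an admissible profile with the following property. For all $s>0$ and all starting points with $p(x_k)/r_{t_k}\to y\in\bbr$,
$$
{\cal L}\big(\,\delta_{t_k}S_{st_k}\,,\,\delta_{t_k}J_{st_k}\delta_{t_k}\mid Q^\vth_{x_k}\big)\;\longrightarrow\;{\cal L}\big(\,\bS_s\,,\,\bJ_s\mid P_y\big) .
$$
b) Every admissible profile arises in this way from some model \eqref{model} with doubling $I$.

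{\bf Remark 1: } The function $\phi$ is the effect of the parameter on the rescaled path. The measure $\kappa$ is information carried by oscillation or concentration of $f$, which the rescaled path does not show. In \cite{HZ 17} one has $\phi=0$, $\nu$ is concentrated at $0$, and $m$ is a power law on each half-line, so that $\bJ_1$ is a multiple of a Mittag-Leffler variable. For $f=x$, $\,x\sin x$ and $x(1+\sin x)$ in example 1, one has $m(dz)=dz$ and $\nu(dz)=6z^2dz$, with $\phi(z)=\sqrt6\,z$, $\,0$ and $2z$ respectively.

By \eqref{LR}, the local likelihood ratios converge to $\exp(h^\top\bS_1-\frac12h^\top\bJ_1h)$. This identifies the limit experiment whenever these variables have expectation one, as they do in the mixed normal case.

\subsection{Proof of theorem 1}

Let $m_k$ be nonzero Radon measures on $\bbr$ and let $\phi_k$ be locally bounded. We say that $(m_k,\phi_k)$ {\em converges} to the profile $(U,m,\nu,\phi)$ if
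\begin{equation}\label{conv}
\begin{array}{ll}
m_k\to m\ \mbox{ vaguely on $U$}, & m_k(O)\to\infty\ \mbox{ for every open $O\not\subset U$},\\[2pt]
\phi_k\to\phi\ \mbox{ weakly in $L^2_{loc}$},\quad & \phi_k\phi_k^\top dz\to\nu\ \mbox{ vaguely on $\bbr$}.
\end{array}
\end{equation}

{\bf Lemma 2: } Assume \eqref{conv} and $y_k\to y$, and fix $s>0$. Then the right hand side of \eqref{rep}, formed with $(m_k,\phi_k)$ under $P_{y_k}$, converges in law to $(\bS_s,\bJ_s)$ under $P_y$. The corresponding time changes satisfy $\tau^k_s\to\tau_s$, $P_y$-almost surely.

{\bf Proof: } Translation by $y_k-y$ preserves \eqref{conv}, so we may take $y_k=y$.

1) Put $A_u^k=\int L_u^z\,m_k(dz)$. For $u<\zeta$, the function $z\mapsto L_u^z$ is continuous with compact support in $U$, hence $A^k_u\to A_u$. For $u>\zeta$ it is positive near $B_\zeta\notin U$, hence $A_u^k\to\infty$. With $\tau':=\zeta\wedge\inf\{u<\zeta:A_u\ge s\}$ we obtain
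$$
\tau'\le\liminf\tau_s^k\le\limsup\tau_s^k\le\tau_s .
$$
On $\{\tau'<\zeta\}$ the point $B_{\tau'}$ lies in the support of $m$. By the strong Markov property, $A$ then increases immediately after $\tau'$. Thus $\tau'=\tau_s$ almost surely.

2) The local martingales $M^k:=\int(\phi_k-\phi)(B)\,dB$ satisfy, almost surely for every $u$,
$$
\langle M^k,B\rangle_u=\int L_u^z\,(\phi_k-\phi)(z)\,dz\to0\quad,\quad\langle M^k\rangle_u\to K_u:=\int L_u^z\,\kappa(dz) ,
$$
and $K$ is continuous. For continuous local martingales in the filtration of $B$, these conditions imply stable convergence of $M^k$ to a continuous process which, given $B$, is centred Gaussian with independent increments and covariance $K$ (\cite{JS 03}, theorem IX.7.3). Add $\int\phi(B)\,dB$ and evaluate at $\tau^k_s\to\tau_s$. Finally $\int L^z_{\tau^k_s}\phi_k\phi_k^\top dz\to\bJ_s$ almost surely, by joint continuity of $L$.\halmos

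{\bf Proof of theorem 1: } 1) We prove a). Put $r_k=r_{t_k}$, $m_k=m_{r_k,t_k}$ and $\phi_k=\phi_{r_k,\delta_{t_k}}$. By \eqref{scaling},
\begin{equation}\label{norm}
\int(1-|z|)^+m_k(dz)=1\quad,\quad\int(1-|z|)^+\phi_k\phi_k^\top(z)\,dz=\Id .
\end{equation}
Since $I$ is doubling, $(\phi_k)$ is bounded in $L^2_{loc}$. So the second line of \eqref{conv} holds along a subsequence, and $\kappa\ge0$ by lower semicontinuity of norms. Property (P2) follows from \eqref{norm} and the doubling of $N$.

Along a further subsequence, $m_k((a,a'))$ converges in $[0,\infty]$ for all rational $a<a'$. Let $U$ be the union of the intervals with finite limit, and extract a vague limit $m$ on $U$. This gives the first line of \eqref{conv}, and \eqref{norm} gives (P1). Now apply lemmas 1 and 2.

Under $P_0$ we have $\tau_s>0$, so $L^z_{\tau_s}$ is positive for $z$ near $0$. By (P2), $\nu([-\vep,\vep])\in{\tt D}^+$ for every $\vep>0$. Therefore
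\begin{equation}\label{posdef}
\bJ_s\in{\tt D}^+\quad P_0\mbox{-almost surely, for every }s>0 ,
\end{equation}
and $\delta_t$ is a local scale.

2) For b) we first approximate the profile. For $k\ge2$ divide $\{1/k<|z|\le k\}$ into intervals of length $k^{-2}$. On each such interval $\Delta$ choose a step function $\chi_k$ with
$$
\int_\Delta\chi_k\,dz=\int_\Delta\phi\,dz\quad,\quad\int_\Delta\chi_k\chi_k^\top dz=\nu(\Delta) .
$$
This is possible because $\kappa\ge0$, and because any mean and covariance matrix are those of a law with finite support.

On the same set choose step functions $\psi_k>0$, and choose numbers $\omega_k>0$, such that the measures $\psi_k\,dz$ with an extra mass $\omega_k$ at $0$ satisfy the first line of \eqref{conv}, and their integrals of $(1-|z|)^+$ tend to $1$. To achieve this, approximate $m$ on compact sets exhausting $U$, and put large masses close to $U^c$ but outside $[-1,1]$. Any weight missing in (P1) is placed just inside an endpoint $\pm1\notin U$.

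3) We glue these pieces into a function $\varphi$ and a density $\psi$ for $\mu$. On $[-1,1]$ take $\psi=1$ and a step function $\varphi$ with $N(1)=\Id$. Let $\rho_1=1$ and $\rho_k=k^3\rho_{k-1}$. For $k\ge2$ put $\varphi=0$ and $\psi=1$ on the gap $(k-1)\rho_{k-1}<|z|\le\rho_k/k$. Choose an invertible matrix $\Gamma_k$ and a number $\gamma_k>0$ with
$$
\rho_k\,\Gamma_k\,\nu([-\tfrac1k,\tfrac1k])\,\Gamma_k^\top=N(\tfrac{\rho_k}k)\quad,\quad\rho_k\gamma_k\omega_k=\mu([-\tfrac{\rho_k}k,\tfrac{\rho_k}k]) ,
$$
and set $\varphi(\rho_kz)=\Gamma_k\chi_k(z)$ and $\psi(\rho_kz)=\gamma_k\psi_k(z)$ for $1/k<|z|\le k$. This is the model with $b=0$, $\vth=0$, $x_0=0$, $\si=\psi^{-1/2}$ and $f=\varphi/\psi$.

The function $N$ is constant on the gaps. For $1/k\le y\le k$, the matrix $\rho_k^{-1}\Gamma_k^{-1}N(\rho_ky)(\Gamma_k^{-1})^\top$ lies between $\nu([-\frac y2,\frac y2])$ and $\nu([-2y,2y])$. So $N$ is doubling. By construction, \eqref{conv} holds for the coefficients of lemma 1 with $r=\rho_k$, $t=T(\rho_k)$ and $\delta^\top=(\rho_k\Gamma_k)^{-1}$. In particular $\delta^\top I(\rho_k)\delta\to\Id$. Hence $I(\rho_k)^{-1/2}\rho_k\Gamma_k$ converges along a subsequence to an orthogonal matrix $O$. Replacing $f$ by $O^\top f$ gives the prescribed profile for the local scale in a).\halmos

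\section{LAMN and optimal estimators}

We now decide which models have only mixed normal limits.

\subsection{The criterion}\label{criterion}

For large $r$ define
\begin{equation}\label{HD}
\begin{aligned}
H(r)&:=\sup_{|y|\le r}\big|I(r)^{-1/2}F(y)\big|\;,\\
D(r)&:=\sup_{|y|\le r}\Big\|I(r)^{-1/2}I(r,y)I(r)^{-1/2}-\frac{T(r,y)}{T(r)}\,\Id\Big\| .
\end{aligned}
\end{equation}
Replacing $\vth$ by $\vth+h$ multiplies $p'$ by $\exp(-2h^\top F\circ p)$. So $H$ measures the deformation of the scale function under local alternatives. By \eqref{green} we have $D\le2$. If $I$ is doubling, then $H$ is bounded as well, since $F(y)F(y)^\top\le rN(r)\le I(2r)$ for $|y|\le r$.

{\bf Theorem 2: } Assume that at least one of $T$ and $I$ is doubling.

a) LAN holds at $\vth$ if and only if $D(r)\to0$ as $r\to\infty$.

b) Uniform LAMN holds at $\vth$ if and only if $I$ is doubling and $H(r)D(r)\to0$ as $r\to\infty$.

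In both cases $\delta_t=I(r_t)^{-1/2}$ is a local scale. In case a), $\delta_tJ_t\delta_t\to\Id$ in probability.

{\bf Corollary 1: } Let $I$ be doubling and $H(r)D(r)\to0$. Then, in law under $Q^\vth$ as $t\to\infty$,
$$
(\delta_tJ_t\delta_t)^{1/2}\,\delta_t^{-1}(\wh\vth_t-\vth)\longrightarrow{\cal N}(0,\Id)\quad,\quad(\wh\vth_t-\vth)^\top J_t\,(\wh\vth_t-\vth)\longrightarrow\chi^2_d .
$$
Along every sequence on which $\delta_tJ_t\delta_t$ converges in law to some $\bJ$, the ML estimator attains the local asymptotic minimax bound $E\,\ell(\bJ^{-1/2}Z)$, for all bounded continuous subconvex loss functions $\ell$.

{\bf Corollary 2: } If $I$ is doubling and $F(y)=o(|y|^{1/2})$ as $|y|\to\infty$, then uniform LAMN holds. In particular it holds for every recurrent diffusion \eqref{model} for which $f/\si$ is square integrable under the invariant measure.

{\bf Remark 2: } The two mechanisms $H\to0$ and $D\to0$ cannot be shared out among the coordinates of the parameter. Consider the threshold model
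$$
d\xi_t=\big(\vth_+1_{\{\xi_t\ge0\}}+\vth_-1_{\{\xi_t<0\}}\big)dt+dW_t\quad,\quad\xi_0=0\quad,\quad\vth_+=0<\vth_- .
$$
For $\vth_+$ alone $D\to0$, and for $\vth_-$ alone $H\to0$. For the pair, neither has a subsequence tending to zero, so uniform LAMN fails. Here even LAMN fails, as one can check directly. Let $l_t$ be the local time of $\xi$ at $0$, which is of order $\sqrt t$. By Tanaka's formula the score for $\vth_+$ is at least $-l_t/2$. By the ratio limit theorem the information for $\vth_-$ is equivalent to $l_t/(2\vth_-)$. Given the limit information, the first component of the limit score is therefore bounded below. The independence and the joint LAMN stated for this case in propositions 5 and 12 of \cite{LP 19} (arXiv version) thus need correction; the argument does not affect the marginal limit laws given there.

\subsection{Rigidity of mixed normal limits}

Call a profile {\em Gaussian} if $U=\bbr$ and $\nu=m\cdot\Id$. For $v\in\bbr^d$ put
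$$
{\cal E}^v_u:=\exp\Big(i\int_0^uv^\top\phi(B)\,dB+\frac12\int_0^u(v^\top\phi)^2(B_{u'})\,du'\Big) .
$$
Integrating out $Z$ in \eqref{limit} gives
\begin{equation}\label{cond}
E\Big[\exp\big(iv^\top\bS_s+\tfrac12v^\top\bJ_sv\big)\,\Big|\,B\Big]={\cal E}^v_{\tau_s} .
\end{equation}
For a Gaussian profile we have $\bJ_s=s\,\Id$. Then ${\cal E}^v$ is a bounded martingale up to $\tau_s$, so $\bS_s$ has law ${\cal N}(0,s\,\Id)$ under every $P_y$. If $\phi=0$, the pair \eqref{limit} is obviously mixed normal. The next lemma shows that these are the only two ways in which mixed normality arises.

{\bf Lemma 3: } Consider an admissible profile, and let $V$ be the component of $U$ containing $0$. Each of the following conditions implies that the profile is Gaussian.

a) Under $P_0$, $\bJ_s$ is deterministic for every $s>0$.

b) The set $V\cap\{\phi\ne0\}$ has positive Lebesgue measure, and $(\bS_s,\bJ_s)$ is mixed normal under $P_y$ for all $y\in V$ and $s>0$.

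{\bf Proof: } 1) {\em A resolvent equation.} For $q\in{\tt D}^+$ put $\nu_q=\tr(q\nu)$, $n_q=m+\nu_q$ and $A^q_u=\int L_u^z\,\nu_q(dz)$. Then $\tr(q\bJ_s)=A^q_{\tau_s}$. For $y\in V$ and ${\rm Re}\,\la>0$ define
$$
w_{\la,q}(y):=\int_0^\infty\la\,e^{-\la s}\,E_y\big[e^{-\la\,\tr(q\bJ_s)}\big]\,ds .
$$
This is analytic in $\la$, and $|w_{\la,q}|\le|\la|/{\rm Re}\,\la$.

Let $\la>0$ and write $w=w_{\la,q}$. Suppose that $X$ is a bounded continuous multiplicative functional of $B$ such that
\begin{equation}\label{X}
w(y)=E_y\int_0^\infty\la\,e^{-\la s}X_{\tau_s}\,ds\quad\mbox{for all }y\in V .
\end{equation}
For $u<\zeta$ we have $\tau_{A_u+s}=u+\tau_s\circ\theta_u$, where $\theta$ is the shift. Splitting the integral in \eqref{X} at $s=A_u$, we see from the Markov property that
\begin{equation}\label{mart}
X_u\,e^{-\la A_u}\,w(B_u)+\int_0^u\la\,X\,e^{-\la A}\,dA
\end{equation}
is a martingale up to the exit from any compact subinterval of $V$.

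By definition, \eqref{X} holds for $X=e^{-\la A^q}$. On a compact subinterval of $V$, solve the linear equation
\begin{equation}\label{ode}
\tfrac12\,w''=\la\,(w\,n_q-m)
\end{equation}
in the sense of measures, with the boundary values of $w_{\la,q}$. By the It\^o--Tanaka formula this solution also makes \eqref{mart} a martingale. So it equals $w_{\la,q}$, by optional stopping. Hence $w$ is continuous, $w'$ is locally of bounded variation, and \eqref{ode} holds on $V$.

2) {\em It suffices to show that $w_{1,q}$ is constant on $V$ for every $q\in{\tt D}^+$ with rational entries.} Let $c=c(q)$ be this constant. We have $0<c<1$ by \eqref{posdef}. Equation \eqref{ode} gives $\nu_q=\frac{1-c}c\,m$ on $V$. These $q$ span the symmetric matrices, so $\nu=\Sigma\,m$ on $V$ for a constant matrix $\Sigma$.

Suppose $V\ne\bbr$. Then under $P_0$ we have $\zeta<\infty$ and $A_{\zeta-}=\frac c{1-c}A^q_\zeta<\infty$. Since $\tr(q\bJ_s)=\frac{1-c}c(s\wedge A_{\zeta-})$, we get
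$$
w_{1,q}(0)>\int_0^\infty e^{-s-\frac{1-c}cs}\,ds=c ,
$$
a contradiction. So $U=V=\bbr$, and (P1), (P2) give $\Sigma=\Id$.

3) {\em Case a).} There is a right-continuous deterministic function $j$ with $A^q_{\tau_s}=j(s)$ for all $s>0$, $P_0$-almost surely. Let $\eta$ be the hitting time of $y\in V$. On $\{\eta<\zeta\}$,
$$
A^q_{\tau_s}\circ\theta_\eta=j(s+A_\eta)-A^q_\eta .
$$
The left side is independent of the past at $\eta$, and the right side is determined by this past. So both equal a constant, which is the $P_y$-almost sure value of $A^q_{\tau_s}$. By (R), with positive probability $\eta<\zeta$ and $A_\eta$, $A^q_\eta$ are as small as we please. Hence the constant is $j(s)$. Thus $w_{1,q}(y)=w_{1,q}(0)$, and step 2) applies.

4) {\em Case b): the derivative of $w$ vanishes where $\phi\ne0$.} Let $\la>0$ and take $v$ with $\frac12vv^\top\le\la q$. Then $X={\cal E}^ve^{-\la A^q}$ is bounded by $1$. By \eqref{cond} and mixed normality,
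$$
E_y[X_{\tau_s}]=E_y\big[e^{-\la\,\tr(q\bJ_s)}\big]\quad\mbox{for all }y\in V,\;s>0 .
$$
So \eqref{X} holds for this $X$ too, with the same function $w$. By the It\^o--Tanaka formula and \eqref{ode}, the finite variation part of \eqref{mart} is now
$$
i\int_0^uX_{u'}\,e^{-\la A_{u'}}\,(v^\top\phi\;w')(B_{u'})\,du' .
$$
It must vanish. Since all small vectors $v$ are allowed,
\begin{equation}\label{vanish}
w_{\la,q}'=0\quad\mbox{almost everywhere on }V_0:=V\cap\{\phi\ne0\} .
\end{equation}

5) {\em Cauchy data which do not depend on $\la$.} Almost every $y_0\in V_0$ has the following properties. It is a density point of $V_0$. The distribution functions of $m$ and $\nu$ have finite derivatives $\dot m$ and $\dot\nu\ge\phi\phi^\top(y_0)$ there. Finally $w'_{\la,q}(y_0)=0$ for all rational $\la>0$ and rational $q\in{\tt D}^+$.

Fix such a point and a rational $q$, and put $\dot n=\dot m+\tr(q\dot\nu)>0$. By \eqref{ode}, $w'_{\la,q}$ is differentiable at $y_0$ with derivative $2\la(w_{\la,q}(y_0)\dot n-\dot m)$. By \eqref{vanish} this derivative is zero. Therefore
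\begin{equation}\label{cauchy}
w_{\la,q}(y_0)=c:=\dot m/\dot n\quad,\quad w'_{\la,q}(y_0)=0\qquad\mbox{for all rational }\la>0 .
\end{equation}

6) {\em From one point to all of $V$.} Fix $y\in V$, say $y>y_0$; the other case is symmetric. The solution of \eqref{ode} with the data \eqref{cauchy} is the solution of
$$
\wh w_\la(y)=c+2\la\int_{(y_0,y]}(y-z)\,\big(\wh w_\la(z)\,n_q(dz)-m(dz)\big) .
$$
We solve this by iteration for all complex $\la$, with the estimate familiar from the theory of strings \cite{DM 76}. Put $a=(y-y_0)\,n_q([y_0,y])$. We have $|c\,n_q-m|\le n_q$, and a product of $j$ nonnegative numbers with sum at most $y-y_0$ is at most $((y-y_0)/j)^j$. So the $j$-th term of the iteration is bounded by $(2a|\la|)^j/(j^j\,j!)$. Hence $\la\mapsto\wh w_\la(y)$ is entire, and
$$
|\wh w_\la(y)|\le\exp\big(2\sqrt{2a|\la|}\,\big) .
$$
By \eqref{cauchy} it coincides with $w_{\la,q}(y)$ for rational $\la>0$, and hence on ${\rm Re}\,\la>0$.

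Thus $(\wh w_\la(y)-c)/\la$ is an entire function of order at most $\frac12$ which is bounded on the line ${\rm Re}\,\la=1$. By the Phragm\'en--Lindel\"of principle it is bounded in both half-planes, hence constant. It tends to $0$ along the positive axis, so it vanishes. This proves $w_{1,q}\equiv c$ on $V$, and step 2) applies.\halmos

\subsection{Proof of theorem 2}

1) We may assume that $I$ is doubling. Indeed, let $T$ be doubling. Then LAN and uniform LAMN each imply that $I$ is doubling, by proposition 1. So does $D\to0$. To see this, use the identity $T(r)=T(2r,0)-\frac12[T(2r,r)+T(2r,-r)]$ and its analogue for $I$. They give
$$
I(2r)^{-1/2}I(r)I(2r)^{-1/2}\ge\big(T(r)/T(2r)-2D(2r)\big)\,\Id .
$$

2) Take $t_k$, $r_k$, $m_k$, $\phi_k$ and their limit profile as in the proof of theorem 1 a), and write $\delta_k=\delta_{t_k}$. We claim:

(i)\quad For $R>0$, $H(Rr_k)$ converges. The limit is zero if and only if $\phi=0$ a.e.\ on $[-R,R]$.\\
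(ii)\quad If the profile is Gaussian, then $D(r_k)\to0$.\\
(iii)\quad If $D(Rr_k)\to0$ for all large $R$, then the profile is Gaussian.

By \eqref{scaling} and \eqref{conv}, uniformly in $|y|\le R$,
$$
\delta_kF(yr_k)\to\int_0^y\phi\,dz\quad,\quad\delta_kI(Rr_k,yr_k)\delta_k\to\int G_R(y,z)\,\nu(dz) .
$$
In particular $\delta_kI(Rr_k)\delta_k$ tends to some $\Sigma_R\in{\tt D}^+$. This proves (i). For a Gaussian profile we also have $T(r_k,yr_k)/t_k\to\int G_1(y,z)\,m(dz)$ uniformly, which proves (ii).

For (iii) let $R>1$ be large and put $c_k=t_k/T(Rr_k)$. The hypothesis gives, uniformly in $|y|\le R$,
$$
c_k\Sigma_R\int G_R(y,z)\,m_k(dz)\to\int G_R(y,z)\,\nu(dz) .
$$
Differentiating twice in $y$ in the sense of distributions, we obtain $c_k\Sigma_R\,m_k\to\nu$ vaguely on $(-R,R)$. Integration of $(1-|z|)^+$ shows that $c_k\Sigma_R\to\Id$. So $m_k\cdot\Id\to\nu$ vaguely on $(-R,R)$ for all large $R$, which proves (iii).

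3) {\em Sufficiency.} If $D\to0$, every limit profile is Gaussian by (iii). So LAN holds with $\bJ_1=\Id$. Now let $HD\to0$. If a limit profile has $\phi\ne0$, then by (i) $H(Rr_k)$ has a positive limit for all large $R$. Hence $D(Rr_k)\to0$, and the profile is Gaussian. So every limit profile is Gaussian or has $\phi=0$. In both cases \eqref{limit} is mixed normal under every $P_y$, and theorem 1 gives uniform LAMN.

4) {\em Necessity.} Given $r_k\to\infty$, put $t_k=T(r_k)$ and pass to a subsequence with a limit profile. Fix $s>0$. By \eqref{posdef}, both $\delta_{t_k}$ and $\delta_{st_k}$ normalize $J_{st_k}$ to limits in ${\tt D}^+$. So $\delta_{t_k}^{-1}\delta_{st_k}$ and its inverse are bounded.

Under LAN it follows that $\bJ_s$ is deterministic under $P_0$. By lemma 3 a) and (ii), $D(r_k)\to0$.

Under uniform LAMN, note that $r_{st}\ge(s\wedge1)\,r_t$ by convexity of $T$. So for every $y$ the starting points $p^{-1}(yr_k)$ are allowed for the horizons $st_k$. Hence $(\bS_s,\bJ_s)$ is mixed normal under $P_y$ for all $s$ and $y$. By lemma 3 b), either $\phi=0$ a.e.\ on $V\supset(-1,1)$, or the profile is Gaussian. Thus $H(r_k)\to0$ or $D(r_k)\to0$. Both functions are bounded, so $H(r_k)D(r_k)\to0$. Since the original sequence was arbitrary, the theorem follows.\halmos

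{\bf Proof of corollaries 1 and 2: } With probability tending to one, $\delta_t^{-1}(\wh\vth_t-\vth)$ equals the central sequence $(\delta_tJ_t\delta_t)^{-1}\delta_tS_t$. In every mixed normal limit $\bJ^{-1/2}\bS$ is standard normal, which gives the two limit laws. Under LAMN, an estimator whose rescaled error is equivalent to the central sequence attains the local asymptotic minimax bound (\cite{Ho 14}, theorem 7.12; \cite{HZ 17}, theorem 2). This proves corollary 1.

If $F(y)=o(|y|^{1/2})$, then $H\to0$ because $I(r)\ge c\,r\,\Id$. Square integrability of $f/\si$ means $\varphi\in L^2(\bbr)$. Then $N(r)$ converges in ${\tt D}^+$, so it is doubling, and the Cauchy--Schwarz inequality gives $F(y)=o(|y|^{1/2})$.\halmos

\section{The null recurrent prototype and its boundary}

We return to model \eqref{HZ}, with larger classes of secondary drift functions and with $\vth_1\le\frac12$.

\subsection{LAMN below the boundary, tests of recurrence at the boundary}

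{\bf Theorem 3: } In \eqref{HZ} let $\vth_1<\frac12$. Let $f=(f_1,f_{2,1},\ldots,f_{2,d-1})^\top$ satisfy assumption 1 i), and let the $f_{2,j}$ have bounded primitives. Then the following are equivalent:\\
i) a local scale exists;\quad ii) LAMN holds;\quad iii) uniform LAMN holds;\\
iv) the function $\;x\mapsto\Psi(x):=\int_{-x}^xff^\top(z)\,(1+z^2)^{\vth_1}dz\;$ is doubling.

The integrability assumption of \cite{HZ 17} makes $\Psi$ bounded.

{\bf Example 2: } Take $d=2$, $|\vth_1|<\frac12$ and $f_2(x)=(1+x^2)^{-\gamma/2}\sin x$ with $0\le\gamma<\vth_1+\frac12$. This includes $f_2=\sin$. Then $\Psi(x)$ lies between constant multiples of ${\rm diag}(1,x^{1+2\vth_1-2\gamma})$, so LAMN holds. The speeds of convergence are $t^{1/4-\vth_1/2}$ for $\vth_1$ and $t^{(1-\gamma)/2}$ for $\vth_2$.

At the boundary we consider
\begin{equation}\label{nuis}
d\xi_t=(\vth_1f_1+g)(\xi_t)\,dt+dW_t ,
\end{equation}
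where $g$ is any locally bounded measurable function whose primitive has finite limits at $\pm\infty$. The process is recurrent if and only if $\vth_1\le\frac12$. Put $\ell_t=\frac12\log t$ and
$$
\wh J_t:=\frac1{\ell_t^2}\int_0^tf_1^2(\xi_s)\,ds\quad,\quad\wh\Lambda_t:=\frac1{2\,\ell_t\log\ell_t}\int_0^tf_1^2(\xi_s)\,1_{\{|\xi_s|\le\ell_t\}}\,ds .
$$
These statistics do not involve $g$. Let $Y$ be the planar Ornstein--Uhlenbeck process $dY_s=-hY_s\,ds+dW^{(2)}_s$, $Y_0=0$, driven by a two-dimensional Brownian motion.

{\bf Theorem 4: } For every $g$ as above and every $h\in\bbr$ the following holds.

a) Under $\vth_1=\frac12$, the log-likelihood ratio of $(\frac12+h/\ell_t,\,g)$ with respect to $(\frac12,\,g)$ equals
\begin{equation}\label{NP}
h\,(1-\wh\Lambda_t)-\tfrac12h^2\,\wh J_t
\end{equation}
up to a term which tends to zero in probability.

b) Under $\vth_1=\frac12+h/\ell_t$, the pair $(\wh\Lambda_t,\wh J_t)$ converges in law to $\big(\frac12|Y_1|^2,\int_0^1|Y_s|^2ds\big)$. The local experiments converge to the observation of $Y$ on $[0,1]$ with unknown $h$, and LAMN fails.

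c) Let $h>0$ and $0<\vep<1$. Reject $\vth_1=\frac12$ when \eqref{NP} exceeds the $(1-\vep)$-quantile of its limit law under $\vth_1=\frac12$. This test does not use $g$. It is asymptotically most powerful against $\frac12+h/\ell_t$ among all tests of asymptotic level $\vep$, including those which know $g$.

{\bf Remark 3: } By b), $\wh\Lambda_t$ is asymptotically exponential with mean $(1-e^{-2h})/(2h)$. So the simple test which rejects recurrence when $\wh\Lambda_t\le-\log(1-\vep)$ has limiting power $1-(1-\vep)^{2h/(1-e^{-2h})}$.

A logarithmic rate at a recurrence boundary is known for square-root diffusions \cite{BK 12}. For Galton--Watson processes with immigration, Lu \cite{Lu 26} found this rate for a drift estimator, with a limit of the same form as the ML limit $(1-\Lambda)/\bJ_1$ which results from \eqref{crit} below. Theorem 4 adds the identification of the experiment and the absence of any loss from $g$.

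\subsection{The proofs}

{\bf Proof of theorem 3: } Up to factors bounded away from $0$ and $\infty$, we have $p'(x)=(1+x^2)^{-\vth_1}$, and $|p(x)|=|x|^{1-2\vth_1}$ for large $|x|$. Put $\beta=1/(1-2\vth_1)$. For suitable constants and large $r$,
$$
c\,\Psi(c\,r^\beta)\le N(r)\le C\,\Psi(Cr^\beta) .
$$
So $I$ is doubling if and only if iv) holds. The same comparison with $1$ in place of $ff^\top$ shows that $T$ is doubling. Moreover $F(y)=O(\log|y|)$. Now iv) implies iii) by corollary 2, iii) implies ii), ii) implies i), and i) implies iv) by proposition 1.\halmos

{\bf Proof of theorem 4: } 1) Let $\vth_1=\frac12$. There are constants $c_\pm>0$ with $p'(x)\sim c_\pm/|x|$ and $p(x)\sim\pm c_\pm\log|x|$ as $x\to\pm\infty$. Apply lemma 1 with $r=\ell_t$ and $\delta=1/\ell_t$. Since only laws matter, we use the same $B$ for all $t$.

The functions $\phi_{r,\delta}(z)=\varphi(\ell_tz)$ converge boundedly to $\phi(z)=\pm1/c_\pm$ for $\pm z>0$. The density of $m_{r,t}$ at $z$ is $t^{|z|/c_\pm-1+o(1)}$, locally uniformly. So \eqref{conv} holds with $U=(-c_-,c_+)$, $m=0$ and $\kappa=0$. By lemma 2 and its proof, the time changes at $s=1$ tend to $\zeta$, and in probability
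$$
\big(S_t/\ell_t\,,\,\wh J_t\big)\to(\bS_1,\bJ_1)=\Big(\int_0^\zeta\phi(B)\,dB\,,\,\int_0^\zeta\phi^2(B_u)\,du\Big) .
$$

2) Put $\Phi(z)=\int_0^z\phi$ and $\gamma=\frac12(1/c_++1/c_-)$. Tanaka's formula reads $\Phi(B)=\int\phi(B)\,dB+\gamma L^0$. Since $\Phi(B_\zeta)=1$,
\begin{equation}\label{crit}
\bS_1=1-\Lambda\quad,\quad\Lambda:=\gamma L^0_\zeta .
\end{equation}
With $\tau_1$ the time change of lemma 1, the occupation formula gives
$$
\wh\Lambda_t=\frac1{2\log\ell_t}\int_{-\ell_t}^{\ell_t}L_{\tau_1}^{p(x)/\ell_t}\;\frac{f_1^2(x)}{p'(x)}\,dx .
$$
Here $p(x)/\ell_t\to0$ uniformly on the domain of integration, and $\int_{-\ell_t}^{\ell_t}f_1^2/p'\,dx\sim2\gamma\log\ell_t$. So $\wh\Lambda_t\to\Lambda$, which proves a).

3) Run $\Phi(B)$ on the clock $\int\phi^2(B_u)\,du$. By Skorokhod's lemma it becomes a reflecting Brownian motion. Then $\bJ_1$ is its hitting time of $1$, and $\Lambda$ is its reflection term at that time. By the Ray--Knight theorem its occupation density at that time, read from level $1$ down to level $0$, is a squared Bessel process of dimension $2$ started at $0$. The final value of this density is $2\Lambda$, and its integral is $\bJ_1$. Hence, with $h=0$ in the definition of $Y$,
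$$
(\bS_1,\bJ_1)\;\stackrel{d}{=}\;\Big(1-\tfrac12|Y_1|^2\,,\int_0^1|Y_s|^2ds\Big)=\Big(-\int_0^1Y_s^\top dY_s\,,\int_0^1|Y_s|^2ds\Big) .
$$
These are the score and the information of the Ornstein--Uhlenbeck experiment at $h=0$. Its likelihood ratios are positive with expectation one. So the local alternatives are contiguous, the experiments converge, and LeCam's third lemma gives the limit laws in b). LAMN fails because $\bS_1\le1$.

The limit law of \eqref{NP} is that of a nonconstant quadratic functional of a Gaussian process, so it has no atoms. Assertion c) now follows from a), contiguity and the Neyman--Pearson lemma.\halmos

\begin{thebibliography}{KKM 16}
\small

\bibitem[BK 12]{BK 12} Ben Alaya, M., Kebaier, A.: Parameter estimation for the square-root diffusions: ergodic and nonergodic cases. Stochastic Models {\bf 28} (2012).

\bibitem[DM 76]{DM 76} Dym, H., McKean, H.: Gaussian processes, function theory, and the inverse spectral problem. Academic Press 1976.

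\bibitem[Ho 14]{Ho 14} H\"opfner, R.: Asymptotic statistics with a view to stochastic processes. De Gruyter 2014.

\bibitem[HK 03]{HK 03} H\"opfner, R., Kutoyants, Yu.: On a problem of statistical inference in null recurrent diffusions. Statist.\ Inference Stoch.\ Process.\ {\bf 6}, 25--42 (2003).

\bibitem[HL 03]{HL 03} H\"opfner, R., L\"ocherbach, E.: Limit theorems for null recurrent Markov processes. Memoirs AMS {\bf 161} (2003).

\bibitem[HZ 17]{HZ 17} H\"opfner, R., Zeller, C.: LAMN in a class of parametric models for null recurrent diffusions. arXiv:1711.01776.

\bibitem[JS 03]{JS 03} Jacod, J., Shiryaev, A.: Limit theorems for stochastic processes. 2nd ed., Springer 2003.

\bibitem[JP]{JP} Jeong, M., Park, J.: Asymptotic theory of maximum likelihood estimator for diffusion model. Working paper.

\bibitem[KS 91]{KS 91} Karatzas, I., Shreve, S.: Brownian motion and stochastic calculus. 2nd ed., Springer 1991.

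\bibitem[KK 79]{KK 79} Kasahara, Y., Kotani, S.: On limit processes for a class of additive functionals of recurrent diffusion processes. Z.\ Wahrsch.\ Verw.\ Gebiete {\bf 49}, 133--153 (1979).

\bibitem[KP 17]{KP 17} Kim, J., Park, J.: Asymptotics for recurrent diffusions with application to high frequency regression. J.\ Econometrics {\bf 196}, 37--54 (2017).

\bibitem[KKM 16]{KKM 16} Kulinich, G., Kushnirenko, S., Mishura, Yu.: Asymptotic behavior of homogeneous additive functionals of the solutions of It\^o stochastic differential equations with nonregular dependence on parameter. Modern Stoch.\ Theory Appl.\ {\bf 3} (2016); arXiv:1607.03661.

\bibitem[LY 90]{LY 90} LeCam, L., Yang, G.: Asymptotics in statistics: some basic concepts. Springer 1990.

\bibitem[LP 19]{LP 19} Lejay, A., Pigato, P.: Maximum likelihood drift estimation for a threshold diffusion. arXiv:1803.05408, version of August 2019.

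\bibitem[LL 08]{LL 08} Loukianova, D., Loukianov, O.: Uniform deterministic equivalent of additive functionals and non-parametric drift estimation for one-dimensional recurrent diffusions. Ann.\ Inst.\ H.\ Poincar\'e Probab.\ Statist.\ {\bf 44} (2008).

\bibitem[Lu 26]{Lu 26} Lu, Y.: Drift inference for unit-root Galton--Watson processes with immigration. arXiv:2609.17999.

\bibitem[RY 99]{RY 99} Revuz, D., Yor, M.: Continuous martingales and Brownian motion. 3rd ed., Springer 1999.

\bibitem[St 63]{St 63} Stone, C.: Limit theorems for random walks, birth and death processes, and diffusion processes. Illinois J.\ Math.\ {\bf 7}, 638--660 (1963).

\end{thebibliography}

\end{document}
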